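# Reaching the Optimal Quantization Rate with Deterministic Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic particle methods approximate a target distribution by moving $N$ interacting points. Their objectives are nonconvex, and their known finite-particle guarantees fall short of the best possible Wasserstein error, $N^{-1/d}$. We establish this rate for the barycentric particle form of the Wasserstein forward–backward algorithm, which accesses the target only through its score at the particles. The result covers every $C^2$ potential on a bounded convex domain, applies to the last iterate in discrete time, and requires no noise after initialization. We also show that every stable fixed point, and hence every local minimizer of the particle objective, is rate optimal even in $W_\infty$. Both conclusions hold for gradient descent on the Wasserstein distance to a known density, the damped form of Lloyd's algorithm with equal masses. The main tool is an inequality showing that long transport cells force the update map to expand.

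**Keywords:** particle-based variational inference, forward–backward algorithm, optimal quantization, semi-discrete optimal transport, Lloyd's algorithm.

## 1 Introduction

Let $\pi\propto e^{-V}$ be a probability density on a bounded open convex set $\Omega\subset\mathbb R^d$. Suppose that we can evaluate $\nabla V$ but cannot integrate under $\pi$. We wish to summarize $\pi$ by a configuration $x=(x_1,\dots,x_N)$ with empirical measure $\mu_x=\frac1N\sum_i\delta_{x_i}$. Since $N$ balls of radius $cN^{-1/d}$ carry at most half the mass of a bounded density, every configuration satisfies
$$W_2(\mu_x,\pi)\gtrsim N^{-1/d}.\tag{1}$$

Particle-based variational inference searches for a good configuration by iterating a deterministic map. We ask whether such an iteration can

1. use only the score at the current particles, with no injected noise,
2. come with a guarantee for its last iterate, at finite $N$ and from almost any starting point, and
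3. match the lower bound (1).

We know of no earlier guarantee that meets all three requirements. For Stein variational gradient descent (SVGD) [17], the Wasserstein bound of [4] concerns time averages and has an exponent smaller than $1/d$. The question is difficult even when $\pi$ is known and one runs gradient descent on $W_2^2(\mu_x,\pi)$ itself. Mérigot, Santambrogio and Sarrazin [19] observed that this objective has poor critical points but is easy to minimize in practice. Their bound on $W_2$ after one Lloyd step from well-separated points has order $N^{-1/(2d)}$, and their bound for gradient descent has a smaller exponent.

Our first contribution is to show that a particle form of the forward–backward algorithm [22, 24] meets all three requirements. With step size $h$ and independent uniform initial particles, its $k$-th iterate satisfies
$$\mathbb E\,W_2^2(\mu_{x^k},\pi)\lesssim e^{-chk}+N^{-2/d}+h .$$
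The optimal rate is therefore reached in $O(N^{2/d}\log N)$ iterations and retained afterwards. The potential need not be convex.

Our second contribution describes the landscape. At every stable fixed point, each particle represents a cell of diameter $O(N^{-1/d})$, and $W_\infty(\mu_x,\pi)\lesssim N^{-1/d}$. Independent sampling does not attain this order in any dimension.

Our third contribution is to prove both statements for the problem of [19], for positive continuous densities.

All three rest on a geometric inequality, Theorem 3, which bounds the size of the transport cells by the eigenvalues of the Jacobian of their barycenters.

Section 2 defines the method, and Section 3 states the inequality. Section 4 derives the convergence and landscape theorems. Section 5 discusses related work and limitations. The proofs appear in the appendices.

**Notation.** We write $|\cdot|$ for Euclidean norm, volume and cardinality, $ds$ for $(d-1)$-dimensional Hausdorff measure, and $D$ for the diameter of $\Omega$. Densities are identified with their measures. The set of configurations of $N\ge2$ distinct points of $\Omega$ is $\mathcal X$. The relation $a\lesssim b$ means $a\le Cb$. Constants $c,C>0$ depend only on the quantities listed in Section 2.1, and never on $N$, $h$, $k$ or the configuration.

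## 2 The barycentric particle method

### 2.1 Defining the update

The method uses a strongly convex function $\varphi$, specified below. Given $x\in\mathcal X$, put $z_i=\nabla\varphi(x_i)$. These points are distinct. For offsets $a\in\mathbb R^N$, define
$$u(y)=\max_i\,\big(\langle z_i,y\rangle-a_i\big),\qquad L_i=\{y\in\Omega:\ i\text{ is the unique maximizer}\}.$$
The *cells* $L_i$ are open and convex, and they cover $\Omega$ up to a null set. We equip $\Omega$ with a density $\rho$ in one of two ways.

**(P1) Score access.** Here $V$ is $C^2$ near $\bar\Omega$, and $\tau>0$ satisfies $\tau\sup_\Omega\|\nabla^2V\|_{op}\le\frac12$. We set
$$\varphi(y)=\tfrac12|y|^2-\tau V(y),\qquad \rho(y)=\exp\big((u(y)-\tfrac12|y|^2)/\tau\big).$$
Constants may depend on $\Omega$, $\tau$ and $\sup_\Omega|\nabla V|$.

**(P2) Known density.** Here $\pi$ is continuous and positive on $\bar\Omega$. We set $\varphi(y)=\frac12|y|^2$ and $\rho=\pi$. Constants may depend on $\Omega$, $\min\pi$ and $\max\pi$.

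In both settings, we choose *balanced* offsets, meaning that $\rho(L_i)=1/N$ for every $i$. Each particle then moves toward the barycenter of its cell:
$$b_i=N\int_{L_i}y\,\rho(y)\,dy,\qquad \Phi_h(x)=(1-h)x+hb,\qquad x^{k+1}=\Phi_h(x^k).\tag{2}$$

In (P1), $z_i=x_i-\tau\nabla V(x_i)$ is a forward gradient step. The density $\rho$ is the backward step for the entropy [14]: it minimizes $\int\rho'\log\rho'+W_2^2(\rho',\mu_z)/(2\tau)$ over densities $\rho'$ on $\Omega$. Finding the offsets is a convex problem in $N$ variables that does not involve the target. Moving particles toward these barycenters is the idea of Leclerc, Mérigot, Santambrogio and Stra [15].

In (P2), the update is Lloyd's algorithm with equal masses when $h=1$. For general $h$, it is gradient descent on $W_2^2(\mu_x,\pi)$.

Every statement below covers both settings. We will repeatedly use the bounds
$$\tfrac12I\preceq\nabla^2\varphi\preceq\tfrac32I,\qquad c\le\rho\le C\qquad\text{on }\Omega.\tag{3}$$
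In (P1), the second holds because $\rho$ has mass one and $\log\rho$ is Lipschitz with constant $D/\tau+\sup_\Omega|\nabla V|$.

### 2.2 Differentiating the barycenters

Let $\Gamma_{ij}=\Omega\cap\bar L_i\cap\bar L_j$. Our first proposition, proved in Appendix A, is a version of the Hessian formula of semi-discrete transport [7].

**Proposition 1 (Sensitivity of the barycenters).** *Balanced offsets exist and determine unique cells. The map $z\mapsto b$ is $C^1$ and monotone, and its Jacobian $H\in\mathbb R^{dN\times dN}$ is symmetric positive semidefinite. There is a linear map $v\mapsto t(v)$ from $(\mathbb R^d)^N$ to $\mathbb R^N$ such that the affine functions $f_{v,i}(y)=\langle v_i,y\rangle-t_i(v)$ satisfy*
$$\sum_{i<j}\int_{\Gamma_{ij}}\frac{(f_{v,i}-f_{v,j})^2}{|z_i-z_j|}\,\rho\,ds\le\frac1N\,v^\top Hv.\tag{4}$$
*Moreover, $\Phi_h(\mathcal X)\subset\mathcal X$ for $h\in(0,1]$.*

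Writing $M$ for the block diagonal matrix with blocks $\nabla^2\varphi(x_i)$, we obtain
$$\nabla\Phi_h=(1-h)I+hHM.\tag{5}$$

### 2.3 Bounding the Wasserstein distance

Let $\Sigma$ be the block diagonal matrix of cell covariances $\Sigma_i=N\int_{L_i}(y-b_i)(y-b_i)^\top\rho$. Define the *residual* and the *discrepancy*
$$A(x)=\frac1N\sum_i|b_i-x_i|^2,\qquad S(x)=\sum_i\int_{L_i}|y-x_i|^2\rho=A(x)+\frac1N\operatorname{tr}\Sigma .$$

The method descends a Wasserstein analogue of the forward–backward envelope [21]. Let $B_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$, and put
$$F(x)=\min\big\{\tau\,\mathrm{KL}(\rho'\|\pi)+\mathbb E\,B_\varphi(Y,x_I)\big\}.\tag{6}$$
The minimum is over all pairs $(I,Y)$ in which $I$ is uniform on $\{1,\dots,N\}$ and $Y$ has some density $\rho'$ on $\Omega$. In (P2), we require $\rho'=\pi$ and omit the first term, so that $F=\frac12W_2^2(\mu_x,\pi)$. The next result is proved in Appendix B.

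**Proposition 2 (Equivalence and descent).** *On $\mathcal X$, the quantities $F(x)$, $S(x)$ and $W_2^2(\mu_x,\pi)$ are within constant factors of one another. For $h\in(0,1]$,*
$$F(\Phi_h(x))\le F(x)-\tfrac h4A(x).\tag{7}$$

Descent drives the residual to zero. This alone says nothing about the quality of the limit.

**Example 1 (Poor invariant configurations).** Let $\pi$ be uniform on $(0,1)^d$ with $d\ge2$, and place all particles on the line $y_2=\dots=y_d=\frac12$. The cells are slabs, and by symmetry their barycenters lie on the same line. Hence $W_2^2(\mu_{x^k},\pi)\ge(d-1)/12$ for every $N$ and $k$.

## 3 Instability of long cells

The cells in Example 1 have small volume but large diameter. Our main inequality shows that such cells can occur only where $H$ has large eigenvalues. Let $\lambda_1,\dots,\lambda_{dN}$ be the eigenvalues of $H$, and define the truncated trace
$$T_h(x)=\frac1N\sum_{j=1}^{dN}\min(\lambda_j,1/h).$$

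**Theorem 3 (Cell size from sensitivity).** *For every $x\in\mathcal X$ and $h>0$,*
$$S(x)\lesssim A(x)+N^{-2/d}+(N^{-2/d}+h)\,T_h(x).$$

The proof in Appendix C runs as follows. By (4), when $H$ is small, any assignment of slopes to the cells is realized by a piecewise affine function of small total variation. Such a function is close to one that is constant on the cubes of a grid of side $KN^{-1/d}$. For large $K$, that grid has far fewer cubes than there are cells, so it cannot reproduce independent slopes on all of them. The slopes must therefore have little effect on the function's values, which means that the cells are short.

Theorem 3 is a Polyak–Łojasiewicz inequality with an error term. The inequality of this kind in [19] measures the error through distances between particles. Ours measures it through $H$, which also governs how the iteration changes volume.

## 4 Convergence guarantees

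### 4.1 Bounding the last iterate

An injective self-map of a bounded set cannot keep expanding volume. Consequently, $T_h$ is bounded on average along the iteration. Appendix D combines this fact with Theorem 3.

**Theorem 4 (Optimal rate for the last iterate).** *Let $h\in(0,\frac12]$, and let $x^0$ be random with*
$$\kappa=\tfrac1N\,\mathrm{KL}\big(\mathrm{law}(x^0)\,\|\,\mathrm{Unif}(\Omega^N)\big)<\infty .$$
*Then the iterates (2) satisfy, for every $k\ge1$,*
$$\mathbb E\,W_2^2(\mu_{x^k},\pi)\le Ce^{-chk}+C\,(N^{-2/d}+h)\Big(1+\frac{\kappa}{hk}\Big).$$
*Moreover, for Lebesgue almost every deterministic $x^0\in\Omega^N$,*
$$\limsup_{k\to\infty}W_2^2(\mu_{x^k},\pi)\le C\,(N^{-2/d}+h).$$

For $h\le N^{-2/d}$, the limiting bound matches (1). Example 1 shows that the exceptional null set cannot be removed.

**Example 2 (Uniform initialization).** Independent uniform particles have $\kappa=0$. With $h=\frac12N^{-2/d}$, every iterate with $k\ge CN^{2/d}\log N$ has expected squared error $O(N^{-2/d})$.

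**Example 3 (Perturbed worst-case initialization).** Take any points $p_1,\dots,p_N\in\Omega$, possibly all equal, and let $\eta\in(0,D]$. Draw each $x_i^0$ independently and uniformly from the points of $\Omega$ within distance $\eta$ of $p_i$. That set contains $p_i+(\eta/D)(\Omega-p_i)$, so $\kappa\le d\log(D/\eta)$. Thus a single perturbation of size $N^{-10}$ gives the guarantee of Example 2.

### 4.2 Excluding spurious local minima

The fixed points of $\Phi_h$ are the configurations with $b=x$, whatever the value of $h$. The eigenvalues of $HM$ are real and nonnegative. We call a fixed point *stable* if they are all at most one. By (5), this says that $\nabla\Phi_h$ has spectral radius at most one. The next two results are proved in Appendix E.

**Theorem 5 (Stable fixed points are rate optimal).** *Every local minimizer of $F$ in $\mathcal X$ is a stable fixed point. Every stable fixed point satisfies*
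$$\max_i\operatorname{diam}(L_i)\le CN^{-1/d}\qquad\text{and}\qquad W_\infty(\mu_x,\pi)\le CN^{-1/d}.\tag{8}$$

**Corollary 6 (Limits at any step size).** *Fix $h\in(0,1)$. For almost every $x^0$, if the iterates (2) converge, then their limit lies in $\mathcal X$ and satisfies (8).*

For comparison, independent samples have $W_\infty$ error of order $(\log N/N)^{1/d}$ when $d\ge3$ and $(\log N)^{3/4}N^{-1/2}$ when $d=2$; see [9] and its references. When $d=1$, the order is $N^{-1/2}$.

## 5 Connections and conclusions

We have shown that a deterministic, score-driven particle iteration reaches the optimal quantization rate, and that its poor fixed points are all unstable.

**Alternative particle methods.** Finite-particle bounds for SVGD and its regularized form appear in [3, 4, 12, 23], and [25] studies the quantization properties of related kernel methods. The device of tracking the entropy of the joint law of all particles comes from Banerjee, Balasubramanian and Ghosal [4]. They use it to control a kernel Stein discrepancy, while we use it to control the spectrum of $H$.

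The closest algorithms are those built on semi-discrete transport. The convergence theorem of [15] assumes an a priori bound on the transport cost, verified there in dimension one. Natale [20] proves convergence to smooth solutions on finite time intervals. The recent paper [26] computes barycentric steps on $\mathbb R^d$ by stochastic approximation, and [8] studies the convergence of implicit particle schemes.

**Alternative routes to quantization.** In fixed dimension, one can build a rate-optimal configuration by tabulating the density. Our results concern whether the particle dynamics finds one. For global minimizers with free weights, regularity of the cells is classical [11]. In (P2), stability estimates for smooth transport maps [18] control one Lloyd step when the initial points already approximate a law with a bi-Lipschitz optimal map to $\pi$. Theorem 4 needs no such relation. The bounds of [19] are slower than ours but do not require a lower bound on the density.

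**Alternative quality measures.** In (P1), the discrepancy $S$ is computed from the scores at the particles and is equivalent to $W_2^2$. Two-sided comparisons between a score-based discrepancy and Wasserstein distances were established for diffusion Stein discrepancies by Gorham, Duncan, Vollmer and Mackey [10].

**Limitations.** We assume bounded convex support and exact computation of the cells. Our constants grow rapidly with $d$ and $D^2/\tau$, so the results are sharp in $N$ for a fixed target. We do not treat unbounded support. We also do not know whether a constant step size reaches the optimal rate in $O(\log N)$ iterations.

## Appendix A: Proof of Proposition 1

Define
$$\Psi(z,a)=\frac1N\sum_ia_i+\begin{cases}\tau\int_\Omega\exp\big((u(y)-\frac12|y|^2)/\tau\big)\,dy&\text{in (P1)},\\[2pt]\int_\Omega u\,\pi&\text{in (P2)}.\end{cases}$$
In (P2), adding a constant to all offsets changes neither $\Psi$ nor the cells, so we restrict to $\sum_ia_i=0$.

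The function $\Psi$ is jointly convex. For fixed $z$, it is also coercive in $a$. Indeed, its second term is at least a positive multiple of $e^{-\min_ia_i/\tau}$ in (P1), and at least $-\min_ia_i$ minus a constant in (P2). Hence $\psi(z)=\min_a\Psi(z,a)$ is finite and convex on $(\mathbb R^d)^N$.

Suppose the $z_i$ are distinct. For a direction $(v,t)$, put $f_i(y)=\langle v_i,y\rangle-t_i$. Dominated convergence gives
$$\nabla\Psi[v,t]=\sum_i\int_{L_i}f_i\,\rho+\frac1N\sum_it_i.\tag{9}$$
Thus the minimizers in $a$ are exactly the balanced offsets.

Near a balanced pair $(z,a)$, every cell is nonempty. Let $\Pi_{ij}$ be the hyperplane on which the affine functions indexed by $i$ and $j$ agree. We need two facts.

- The hyperplane $\Pi_{ij}$ separates two nonempty cells, so it meets $\Omega$. By convexity, $\Pi_{ij}\cap\partial\Omega$ is $ds$-null.
- For fixed $i$, the hyperplanes $\Pi_{ij}$ are distinct. Otherwise three affine functions would agree on a hyperplane. One would be a convex combination of the other two, and its cell would be empty.

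Now $L_i$ is the intersection of $\Omega$ with $N-1$ half-spaces. Consider the integral of a continuous function over $L_i$. Its derivative in the parameters of one half-space is the integral, over the corresponding face, of that function times the normal velocity. By the two facts and dominated convergence, these face integrals are continuous in all parameters. Therefore (9) is $C^1$.

The face $\Gamma_{ij}$ moves into $L_j$ with normal velocity $(f_i-f_j)/|z_i-z_j|$, and $\rho$ is continuous across it. Hence
$$\nabla^2\Psi[(v,t),(v,t)]=\sum_{i<j}\int_{\Gamma_{ij}}\frac{(f_i-f_j)^2}{|z_i-z_j|}\rho\,ds+\frac1\tau\sum_i\int_{L_i}f_i^2\rho,\tag{10}$$
where the last sum is absent in (P2).

For $v=0$, this form is positive definite in $t$. That is immediate in (P1). In (P2), removing finitely many affine subspaces of codimension two leaves $\Omega$ connected, so the cells are linked through faces of positive measure. The form then vanishes only for constant $t$, and $\sum_it_i=0$ forces $t=0$.

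It follows that the minimizer $a(z)$ is unique, and it is $C^1$ by the implicit function theorem. By (9), $b=N\nabla\psi(z)$. Thus $b$ is monotone and $C^1$, and $H=N\nabla^2\psi\succeq0$. The Schur complement formula identifies $v^\top Hv/N$ with the minimum of (10) over $t$. The minimizer $t(v)$ is linear in $v$, which proves (4).

Finally, $b_i\in L_i$ by convexity, so $\langle b_i-b_j,z_i-z_j\rangle>0$ for $i\ne j$. By (3), $\langle x_i-x_j,z_i-z_j\rangle>0$ as well. The updated points are therefore distinct, and they lie in $\Omega$. ∎

## Appendix B: Proof of Proposition 2

**The minimizer in (6).** Put $\varphi^*(z_i)=\langle z_i,x_i\rangle-\varphi(x_i)$. In (P1), the objective equals, up to an additive constant,
$$\tau\int\rho'\log\rho'+\tfrac12\mathbb E|Y|^2-\mathbb E\langle z_I,Y\rangle+\frac1N\sum_i\varphi^*(z_i).$$
For balanced offsets, $\langle z_I,Y\rangle\le u(Y)+a_I$, with equality when $Y\in L_I$. The first three terms are therefore at least $\tau\mathrm{KL}(\rho'\|\rho)-\frac1N\sum_ia_i$. The minimum is attained by drawing $Y\sim\rho$ and letting $I$ index its cell. The same inequality identifies this minimizer in (P2). In both settings,
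$$F(x)=\frac1N\sum_i\varphi^*(z_i)-\psi(z)+\text{const}.\tag{11}$$

**Equivalence.** In (P2), $2F=S=W_2^2(\mu_x,\pi)$, so consider (P1). By (3), $\frac14|y-x|^2\le B_\varphi(y,x)\le\frac34|y-x|^2$. Evaluating (6) at its minimizer and at an optimal coupling with $\rho'=\pi$ gives
$$\tfrac14S\le F\le\tfrac34W_2^2(\mu_x,\pi).$$

The uniform law on a bounded convex set satisfies a log-Sobolev inequality. By bounded perturbation [13], so does $\pi$, with a constant $\lambda\ge c$. A log-Sobolev inequality implies Talagrand's transport inequality [2], so
$$W_2^2(\rho,\pi)\le\frac2\lambda\mathrm{KL}(\rho\|\pi)\le\frac1{\lambda^2}\int|\nabla\log(\rho/\pi)|^2\rho .$$
On $L_i$, we have
$$\tau\,|\nabla\log(\rho/\pi)(y)|=|\nabla\varphi(x_i)-\nabla\varphi(y)|\le\tfrac32|x_i-y|.\tag{12}$$
Since $W_2^2(\mu_x,\rho)\le S$, we conclude that $W_2(\mu_x,\pi)\le\big(1+\frac3{2\lambda\tau}\big)\sqrt S$.

**Descent.** Use the minimizer for $x$ as a competitor for $x'=\Phi_h(x)$. The difference $B_\varphi(y,x_i')-B_\varphi(y,x_i)$ is affine in $y$, so
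$$F(x')-F(x)\le\frac1N\sum_i\big[B_\varphi(b_i,x_i')-B_\varphi(b_i,x_i)\big].$$
By (3), the derivative of $s\mapsto B_\varphi(b_i,x_i+s(b_i-x_i))$ is at most $-\frac12(1-s)|b_i-x_i|^2$ on $[0,1]$. Integrating over $[0,h]$ proves (7). ∎

## Appendix C: Proof of Theorem 3

Fix $x\in\mathcal X$. Put $e(y)=|y-x_i|$ on $L_i$, and let $R_i=\sup_{L_i}e$. Then
$$\int_\Omega e^2\lesssim S,\qquad \operatorname{diam}L_i\le2R_i,\qquad \|\Sigma_i\|_{op}\le\operatorname{tr}\Sigma_i\le R_i^2\le D^2.$$
Define a measure on $\Omega$ by
$$\nu=dy+\sum_{i<j}|z_i-z_j|\,ds|_{\Gamma_{ij}}.$$
Let $\mathcal D_r$ be the family of open cubes $r(n+(0,1)^d)$ with $n\in\mathbb Z^d$.

### C.1 Long cells occur in groups

The first lemma adapts the monotonicity argument of Bouchitté, Jimenez and Rajesh [6].

**Lemma 7.** *Let $y_0\in\bar L_i$ and $R=|x_i-y_0|>0$. There is an open set $G\subset\Omega$, within distance $R$ of $y_0$, such that $|G|\ge cR^d$ and $e\ge R/25$ on $G\cap\bigcup_jL_j$.*

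*Proof.* Let $m=(x_i+y_0)/2$ and $G=m+\frac R{20D}(\Omega-m)$. This set lies in $\Omega$, has the required volume, and is within $R/20$ of $m$. For $y\in G$, both $|y-x_i|$ and $|y-y_0|$ lie in $[0.45R,0.55R]$.

Let $y\in G\cap L_j$. The definition of the cells gives $\langle z_j-z_i,y-y_0\rangle\ge0$. Using $y-y_0=(x_i-y)+2(y-m)$ and (3), we find
$$\begin{aligned}\langle z_j-\nabla\varphi(y),y-y_0\rangle&\ge\langle\nabla\varphi(x_i)-\nabla\varphi(y),y-y_0\rangle\\&\ge|x_i-y|\big(\tfrac12|x_i-y|-\tfrac3{20}R\big)\ge0.03375R^2.\end{aligned}$$
The left side is at most $\frac32e(y)\cdot0.55R$. Hence $e(y)\ge R/25$. ∎

**Lemma 8.** *Let $Q$ be an open cube of side $r$ that meets $\Omega$, and let $R_Q=\max\{R_i:L_i\cap Q\neq\emptyset\}$. Then $\nu(Q)\lesssim r^d+r^{d-1}R_Q$.*

*Proof.* Let $\xi=z_i-\nabla\varphi$ on $L_i$, so that $|\xi|\le\frac32R_Q$ on $Q\cap\Omega$. Apply the divergence theorem on each convex set $Q\cap L_i$ and sum. The unit normal from $L_i$ to $L_j$ is $(z_j-z_i)/|z_j-z_i|$, so
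$$\sum_{i<j}\int_{\Gamma_{ij}\cap Q}|z_i-z_j|\,ds=\int_{Q\cap\Omega}\Delta\varphi+\int_{\partial(Q\cap\Omega)}\langle\xi,n\rangle\,ds.$$
Here $\Delta\varphi\le3d/2$, and the convex set $Q\cap\Omega$ has perimeter at most $2dr^{d-1}$. ∎

Fix $\delta>0$. For $r\in\{\delta,2\delta,4\delta,\dots\}$, let $I_r=\{i:r<R_i\le2r\}$. Let $\mathcal U_r$ consist of the cubes of $\mathcal D_r$ that meet some $L_i$ with $i\in I_r$, and let $\gamma_r=r^d|\mathcal U_r|$ be their total volume.

**Lemma 9.** *With constants independent of $\delta$,*
$$\sum_rr^2\gamma_r\lesssim S\qquad\text{and}\qquad\sum_rr^2\sum_{Q\in\mathcal U_r}\nu(Q)\lesssim S.$$

*Proof.* Suppose $Q\in\mathcal U_r$ meets $L_i$ with $i\in I_r$. Apply Lemma 7 at a point of $\bar L_i$ farthest from $x_i$. It shows that the set $\{e\ge r/25\}$ has volume at least $cr^d$ within distance $6r$ of $Q$. These neighborhoods have bounded overlap, so $\gamma_r\lesssim|\{e\ge r/25\}|$. Therefore
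$$\sum_rr^2\gamma_r\lesssim\int_\Omega\sum_{r\le25e(y)}r^2\,dy\lesssim S.$$

For the second bound, each $Q\in\mathcal U_r$ has $R_Q\in(r',2r']$ for some scale $r'\ge r$. Then $Q$ lies in a cube of $\mathcal U_{r'}$, and at most $\gamma_{r'}/r^d$ cubes of $\mathcal D_r$ do so. Lemma 8 gives
$$\sum_{Q\in\mathcal U_r}\nu(Q)\lesssim\sum_{r'\ge r}\frac{r'}r\gamma_{r'}.$$
Multiply by $r^2$, sum over $r$, and use $\sum_{r\le r'}r\le2r'$ together with the first bound. ∎

### C.2 Testing with random slopes

For $v\in(\mathbb R^d)^N$, define $g_v(y)=\langle v_i,y-b_i\rangle$ and $f_v(y)=f_{v,i}(y)$ on $L_i$. Since $g_v$ has zero $\rho$-mean on each cell,
$$\int f_w\,g_v\,\rho=\frac1N\,w^\top\Sigma v.\tag{13}$$
Call $v$ *$\delta$-centered* if $\int_{Q\cap\Omega}g_v\rho=0$ for all $Q\in\mathcal D_\delta$.

**Lemma 10.** *Let $P$ be the orthogonal projection onto a space of $\delta$-centered vectors supported on an index set $J$. Let $P'$ be any orthogonal projection. Put $m_Q=\max\{R_i:i\in J,\ L_i\cap Q\ne\emptyset\}$, with $\max\emptyset=0$. Then*
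$$\frac{\operatorname{tr}(P'\Sigma P)}N\lesssim\delta\,\Big(\frac{\operatorname{tr}(P'(I+H)P'P)}N\Big)^{1/2}\Big(\sum_{Q\in\mathcal D_\delta}m_Q^2\,\nu(Q)\Big)^{1/2}.$$

*Proof.* Draw $v\sim\mathcal N(0,P)$, and set $w=P'v$. Let $\bar f_Q$ be the Lebesgue average of $f_w$ over $Q\cap\Omega$. By (13) and the centering of $v$,
$$\frac{\operatorname{tr}(P'\Sigma P)}N=\sum_Q\int_{Q\cap\Omega}\mathbb E\big[(f_w(y)-\bar f_Q)\,g_v(y)\big]\rho(y)\,dy.$$
For $y\in Q\cap\Omega$, we have $\mathbb E\,g_v(y)^2\le4m_Q^2$. The variable $f_w(y)-\bar f_Q$ is linear in $v$. It is thus a centered Gaussian, and its standard deviation is a fixed multiple of its mean absolute value. By Cauchy–Schwarz and (3), the right side is at most
$$C\,\mathbb E\sum_Qm_Q\int_{Q\cap\Omega}|f_w-\bar f_Q|\,dy.$$

On any bounded open convex set $O$, the $L^1$ Poincaré inequality [1] states that $\int_O|f-\bar f|\le\frac12\operatorname{diam}(O)\,|\nabla f|(O)$, where $\bar f$ is the average of $f$. It extends by approximation to functions of bounded variation, with $|\nabla f|$ the variation measure. Our bound is therefore at most
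$$C\delta\,\mathbb E\sum_Qm_Q\,|\nabla f_w|(Q\cap\Omega).$$

The measure $|\nabla f_w|$ has a density $\theta$ with respect to $\nu$. It equals $|w_i|$ on $L_i$ and $|f_{w,i}-f_{w,j}|/|z_i-z_j|$ on $\Gamma_{ij}$. By (3) and (4),
$$\int\theta^2d\nu=\sum_i|w_i|^2|L_i|+\sum_{i<j}\int_{\Gamma_{ij}}\frac{(f_{w,i}-f_{w,j})^2}{|z_i-z_j|}\,ds\lesssim\frac{w^\top(I+H)w}N.$$
Cauchy–Schwarz in $L^2(\nu)$ and Jensen's inequality complete the proof, because $\mathbb E\,w^\top(I+H)w=\operatorname{tr}(P'(I+H)P'P)$. ∎

### C.3 Counting dimensions

Take $\delta=KN^{-1/d}$, with $K$ to be chosen. Let $P_r$ project onto the $\delta$-centered vectors supported on $I_r$. The sets $I_r$ are disjoint, so $P=\sum_rP_r$ is an orthogonal projection. Put $J=\bigcup_rI_r$.

Among vectors supported on $I_r$, centering imposes at most $\gamma_r/\delta^d$ linear constraints. On these vectors, $\Sigma$ has norm at most $4r^2$. Each $i\notin J$ has $\operatorname{tr}\Sigma_i\le\delta^2$. Lemma 9 therefore gives
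$$\frac{\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma P)}N\le\delta^2+\sum_r\frac{4r^2\gamma_r}{N\delta^d}\le\delta^2+\frac{CS}{K^d}.$$
Fix $K$ so that the last term is at most $S/4$.

Let $P'$ project onto the eigenvectors of $H$ with eigenvalue at most $1/h$. The rank of $I-P'$ is at most $hNT_h$, so
$$|\operatorname{tr}((I-P')\Sigma P)|\le D^2hNT_h.$$
Since $P'(I+H)P'\succeq0$ and $P\preceq I$, we also have
$$\operatorname{tr}(P'(I+H)P'P)\le\operatorname{tr}(P'(I+H)P')\le N(d+T_h).$$
If $Q\in\mathcal D_\delta$ has $m_Q\in(r,2r]$, then $Q$ lies in a cube of $\mathcal U_r$. Hence $\sum_Qm_Q^2\nu(Q)\lesssim S$ by Lemma 9.

Combining these estimates with Lemma 10 yields
$$S=A+\frac{\operatorname{tr}\Sigma}N\le A+\delta^2+\frac S4+D^2hT_h+C\delta\sqrt{(d+T_h)S}.$$
The last term is at most $S/4+C^2\delta^2(d+T_h)$. Rearranging proves Theorem 3. ∎

## Appendix D: Proof of Theorem 4

**Injectivity.** For distinct $x,x'\in\mathcal X$, monotonicity of $z\mapsto b$ gives
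$$\langle\Phi_h(x)-\Phi_h(x'),z-z'\rangle\ge(1-h)\langle x-x',z-z'\rangle>0.$$
Thus $\Phi_h$ is injective.

**Volume expansion.** The matrix $HM$ has the same eigenvalues as $H^{1/2}MH^{1/2}\succeq H/2$. We have $\log(1-h)\ge-2h$ for $h\le\frac12$, and $\log(1+s/2)\ge\frac13\min(s,1)$ for $s\ge0$. By (5),
$$\log\det\nabla\Phi_h\ge dN\log(1-h)+\sum_j\log(1+h\lambda_j/2)\ge Nh\big(\tfrac13T_h-2d\big).\tag{14}$$

Let $q$ be the density of $x^0$ with respect to $\mathrm{Unif}(\Omega^N)$, and put $\Lambda_k=\sum_{l<k}\log\det\nabla\Phi_h(x^l)$. The change of variables formula gives
$$\mathbb E\big[e^{\Lambda_k}/q(x^0)\big]\le|\Phi_h^k(\mathcal X)|/|\Omega|^N\le1.$$
Here $\Lambda_k$ is bounded below and $\log q(x^0)$ is integrable. Applying $s\le e^s-1$ to $s=\Lambda_k-\log q(x^0)$ shows that $\mathbb E\Lambda_k\le N\kappa$. By (14),
$$\frac1k\sum_{l<k}\mathbb E\,T_h(x^l)\le6d+\frac{3\kappa}{hk}.\tag{15}$$

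**Energy decay.** Put $\varepsilon=N^{-2/d}+h$, $F_l=\mathbb EF(x^l)$ and $\beta_l=1+\mathbb ET_h(x^l)$. Proposition 2 and Theorem 3 give a constant $C_1\ge1$ such that
$$F\le C_1\big(A+\varepsilon(1+T_h)\big).$$
With $c_1=1/(4C_1)$, inequality (7) implies $F_{l+1}\le(1-c_1h)F_l+\frac14h\varepsilon\beta_l$. Hence
$$F_n\le e^{-c_1hn}F_0+\frac{h\varepsilon}4\sum_{l<n}(1-c_1h)^{n-1-l}\beta_l.$$
The sequence $F_n$ is nonincreasing. Average this bound over the integers $n\in(k/2,k]$, of which there are at least $k/2$, and use (15):
$$F_k\le e^{-c_1hk/2}F_0+\frac{\varepsilon}{2c_1k}\sum_{l<k}\beta_l\le e^{-c_1hk/2}F_0+\frac\varepsilon{2c_1}\Big(1+6d+\frac{3\kappa}{hk}\Big).\tag{16}$$
Since $F_0\le D^2$ and $W_2^2\lesssim F$, the first claim follows.

**Almost every initialization.** By monotonicity, $F_\infty(x^0)=\lim_kF(x^k)$ exists on $\mathcal X$. Suppose that the set $\{F_\infty>(1+6d)\varepsilon/(2c_1)\}$ has positive volume. The uniform law on that set has finite $\kappa$. Letting $k\to\infty$ in (16) gives $\mathbb EF_\infty\le(1+6d)\varepsilon/(2c_1)$ under this law, a contradiction. ∎

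## Appendix E: Proofs of Theorem 5 and Corollary 6

### E.1 Proof of Theorem 5

The map $x\mapsto z$ is a $C^1$ diffeomorphism onto an open set. By (11), the function $NF$ is $C^2$ in the variable $z$, with gradient $x-b$ and Hessian $M^{-1}-H$. A local minimizer therefore satisfies $b=x$ and $H\preceq M^{-1}$. The latter condition is equivalent to stability.

Now let $x$ be any stable fixed point, so that $H\preceq2I$. Put $R=\max_iR_i$ and $\delta=KN^{-1/d}$, with a new constant $K$ to be chosen. We show that $R\lesssim\delta$, and we may assume $R\ge\delta$.

Apply Lemma 7 at a point $y_0$ that realizes $R$, and let $J$ index the cells that meet $G$. These cells cover $G$ up to a null set and lie within $3R$ of $y_0$. Therefore
$$cR^d\le|J|/N\le CR^d,\qquad R_j\ge R/25\quad\text{for }j\in J.$$

We next show that $\operatorname{tr}\Sigma_j\gtrsim R_j^2$. Let $y_j\in\bar L_j$ be farthest from $x_j=b_j$. The set $y_j+\frac14(L_j-y_j)$ lies in $L_j$, has volume $4^{-d}|L_j|$, and is at distance at least $R_j/2$ from $b_j$. The bound follows from (3).

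Let $P$ project onto the $\delta$-centered vectors supported on $J$. Centering imposes at most $C(R/\delta)^d$ constraints. Hence
$$\frac{\operatorname{tr}(\Sigma P)}N\ge cR^{d+2}-\frac{CR^{d+2}}{K^d}\ge\frac c2R^{d+2}$$
once $K$ is a large enough constant.

The cubes with $m_Q>0$ all lie in one cube of side $CR$. Since every $R_i\le R$, Lemma 8 gives $\sum_Qm_Q^2\nu(Q)\lesssim R^{d+2}$. Also $\operatorname{tr}((I+H)P)\le3d|J|$. Lemma 10 with $P'=I$ now yields
$$R^{d+2}\lesssim\delta\,R^{d/2}\,R^{(d+2)/2}.$$
Thus $R\lesssim N^{-1/d}$, which proves the diameter bound.

The cells provide a coupling with $W_\infty(\mu_x,\rho)\le R$, and this finishes the proof in (P2). In (P1), the function $\log(\rho/\pi)$ vanishes somewhere and is $CR$-Lipschitz by (12). Since $R\le D$, it follows that $\|\rho-\pi\|_\infty\lesssim R$.

García Trillos and Slepčev [9, Theorem 1.2] prove that two probability densities bounded above and away from zero on a bounded connected Lipschitz domain satisfy $W_\infty(\rho,\pi)\le C\|\rho-\pi\|_\infty$. Their constant depends only on the domain and the density bounds. The triangle inequality completes the proof. ∎

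### E.2 Proof of Corollary 6

A slab of width $\ell$ has $\rho$-mass at most $C\ell$. Hence at least half the mass of $L_i$ is at distance at least $c/N$ from any supporting hyperplane of $L_i$. It follows that $L_i$ contains a ball of radius $c/(2N)$ about $b_i$. The barycenters are thus separated from one another and from $\partial\Omega$, uniformly over configurations.

If $x^k$ converges, then $b(x^k)-x^k\to0$. The limit therefore lies in $\mathcal X$, and it is a fixed point by continuity.

For $h<1$, equation (5) shows that $\det\nabla\Phi_h>0$ on $\mathcal X$. We now apply [16, Theorem 2]. For a $C^1$ self-map with everywhere invertible derivative, it states that only a null set of initial points converges to a fixed point whose Jacobian has spectral radius above one. Outside this null set, any limit is stable, and Theorem 5 applies. ∎
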